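# Compressive Sensing Local Clustering with Few Deleted Columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the compressive sensing approach to local clustering, one deletes from the graph Laplacian some columns belonging to the target cluster and recovers the rest of the cluster by sparse least squares. Existing analyses delete a constant fraction of the cluster. In this paper, we determine how many columns are needed. Suppose the cluster has $n_1$ vertices and a cut of weight $b$, and its size is overestimated by $m\le n_1/10$. On well-clustered graphs of bounded degree, the threshold is $b^2/(m+b)$. A ten percent overestimate therefore lowers it from $b$ to order $b^2/n_1$. Above the threshold every local minimizer recovers the cluster, even though the restricted condition number may diverge. Under an additional isometry assumption, so does Subspace Pursuit. We also prove a sharp comparison between the sparse singular values of a Laplacian and its spectral profile.

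## 1 Introduction

Dividing a graph into well-connected groups is a basic way to find structure in data. Often only one group is of interest, and a few of its members are known. Finding the other members is called *local clustering*. Methods based on diffusion [Andersen et al., 2006; Zhu et al., 2013] and on flows [Fountoulakis et al., 2020] have been studied extensively. It is now even possible to decide in sublinear time whether two vertices share a cluster [Kapralov and Kochetkova, 2026].

Another line of work treats the task as sparse recovery, with the Laplacian as sensing matrix [Lai and Mckenzie, 2020; Lai and Shen, 2022]. The method CS-LCE of [Shen et al., 2023] deletes the columns in a *removal set* $T$ inside the cluster, and then searches the entire graph for a sparse solution. Its analysis takes $T$ to be 40% of the cluster, uses the exact cluster size, and requires the inter-cluster edges to perturb the Laplacian by $o(n^{-1/2})$ in norm. The last requirement was relaxed to $o(1)$ in [Shen and Kang, 2025]. The authors of CS-LCE report that a handful of seeds is too small a removal set, but that its size otherwise matters little. To our knowledge, the location of this transition has not been studied.

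General sparse recovery theory does not locate it. When $T$ is a vanishing fraction of the cluster, the restricted condition number of the sensing matrix diverges. The best general guarantees then multiply the sparsity by that condition number [Axiotis and Sviridenko, 2021], and under a small-set expansion hypothesis no smaller power of it suffices [Lin et al., 2026]. The closest known phenomenon is in Laplace learning, where too few labels produce spikes [Calder et al., 2020] and higher powers of the Laplacian help to suppress them [Zhou and Belkin, 2011]. Those problems have no sparsity constraint.

In this paper, we show that the transition depends on the excess sparsity $m$ and occurs at $|T|\approx b^2/(m+b)$. Above it, all local minimizers recover the cluster (Theorem 2), and under an isometry assumption Subspace Pursuit does so in polylogarithmically many iterations (Theorem 3). Below it, on bounded-degree graphs whose cut cannot be greatly improved, every least squares solution fails (Theorem 4). Instead of a vanishing perturbation norm we need only $b=o(n_1)$. In particular, one deleted column suffices when $b=o(\sqrt{n_1})$, provided the cluster size is overestimated by ten percent. These results describe the compressive sensing program, and are not lower bounds for other clustering methods.

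## 2 Preliminaries

### 2.1 Graph Notations and Concepts

Let $G$ be a connected undirected graph on a set $V$ of $n$ vertices, with nonnegative adjacency matrix $A$ and degree matrix $D$. We scale the weights so that all degrees lie in $[1/\rho,1]$. Put
$$\Delta=D-A,\qquad L=D^{-1}\Delta,\qquad K=L^\top L=\Delta D^{-2}\Delta .$$
Unmarked norms are Euclidean. We have $\|\Delta\|\le2$, $\|\Delta x\|\le\|Lx\|\le\rho\|\Delta x\|$, and $\|K\|\le\kappa:=4\rho^2$. The vector $x_S$ agrees with $x$ on $S$ and vanishes on the complement $S^c$.

Let $\mathcal E(x)=\langle x,\Delta x\rangle=\sum_{i<j}A_{ij}(x_i-x_j)^2$ and $\operatorname{cut}(S)=\mathcal E(\mathbf 1_S)$. Applying a 1-Lipschitz function $\psi$ entrywise does not increase $\mathcal E$. If $\psi$ is also nondecreasing, comparison edge by edge gives
$$\mathcal E(\psi(x))\le\langle\psi(x),\Delta x\rangle. \tag{1}$$
Likewise $\mathcal E(x_+)+\mathcal E(x_-)\le\mathcal E(x)$ for the positive and negative parts.

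**Definition 1.** Let $\lambda(S)$ be the minimum of $\mathcal E(x)$ over unit vectors supported on $S$. The *spectral profile* is $\lambda_s=\min_{|S|\le s}\lambda(S)$. The *sparse singular value* $\sigma_s$ is the minimum of $\|\Delta x\|$ over unit vectors with $\|x\|_0\le s$.

| Symbols | Interpretations |
|---|---|
| $C_1$, $n_1$ | Target cluster and its size |
| $b$ | $\operatorname{cut}(C_1)$ |
| $T$, $t$ | Nonempty removal set $T\subset C_1$ and its size |
| $\hat n_1=n_1+m$ | Estimated cluster size |
| $R$ | Cutoff in $(0,1)$ |
| $F(z)$ | Squared residual $\lVert Lz\rVert^2$ |

*Table 1: Table of Notations*

### 2.2 Compressive Sensing

CS-LCE minimizes $\|L_{V\setminus T}x-L\mathbf 1_{V\setminus T}\|$ over sparse $x$, where $L_{V\setminus T}$ is $L$ without the columns in $T$. Since $L\mathbf 1=0$, writing $z=x+\mathbf 1_T$ turns this into
$$\min F(z)\quad\text{s.t.}\quad z=1\text{ on }T,\quad \|z\|_0\le\hat n_1. \tag{2}$$
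The output is $C_1^\#=\{i:z_i>R\}$.

For $T\subset S$, let $z^S$ minimize $F$ among vectors equal to $1$ on $T$ and $0$ off $S$. Then
$$(Kz^S)_{S\setminus T}=0,\qquad F(z^S)\le F(\mathbf 1_T)\le\kappa t. \tag{3}$$

**Definition 2.** A feasible vector of (2) is a *local minimizer* if no feasible vector differing from it in at most two entries has smaller residual.

This follows the coordinate-wise minima of [Beck and Eldar, 2013]. It includes the global minimizers. A local minimizer with support $S$ equals $z^S$.

### 2.3 Problem Statement

We consider sequences of graphs with $n_1\to\infty$, $b=o(n_1)$ and $0\le m\le n_1/10$, keeping $\rho$ and $R$ fixed. The goal is to find the values of $t$ for which $|C_1\triangle C_1^\#|=o(n_1)$. We use the following assumption with $r=1.8$ or $r=3$.

**Assumption $(A_r)$.** We have $n>rn_1$. For some fixed $\sigma>0$, $\|Lx\|\ge\sigma\|x\|$ whenever $x$ has at most $rn_1$ nonzero entries, at most $0.6n_1$ of them in $C_1$.

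Thus deleting any 40% of the cluster's columns leaves a lower restricted isometry bound, which may be arbitrarily weak. Section 4 verifies $(A_{1.8})$ when all clusters are expanders and the others have at least $2n_1$ vertices.

**Remark 1.** Let $M=L-L^{in}$, where $L^{in}$ is the random walk Laplacian of the intra-cluster edges. Theorem 2 of [Shen et al., 2023] assumes $\|M\|=o(n^{-1/2})$ and a restricted isometry constant $\delta_{1.8n_1}(L)=o(1)$. As printed these are incompatible, because $L\mathbf 1_{C_1}=M\mathbf 1_{C_1}$. Assumption $(A_{1.8})$ avoids this by exempting vectors that cover most of $C_1$. The same identity gives $b\le n_1\|M\|$, so their perturbation bound implies $b=o(\sqrt{n_1})$.

We write $X\lesssim Y$ for $X=O(Y)$. Asymptotic estimates are uniform over the supports $S$ under consideration, and $n_1$ is taken sufficiently large.

## 3 Local Clustering with a Small Removal Set

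We first give the intuition for a graph of bounded degree. Two kinds of vectors compete in (2). Spikes around $T$ have squared residual of order $t$, while $\mathbf 1_{C_1}$ has squared residual of order $b$. The residual of $\mathbf 1_{C_1}$ has mass of order $b$, concentrated at the cut. With $m$ spare entries, this mass can be spread over $m$ more vertices. Its squared norm then drops to order $b^2/(m+b)$, and the cluster should win once $t$ exceeds this value.

### 3.1 Main Algorithm

Besides the local minimizers of (2), we analyze the solver used in CS-LCE, which is Subspace Pursuit [Dai and Milenkovic, 2009].

> **Algorithm 1: Subspace Pursuit for (2)**
>
> **Input:** $A$ and $T$. **Parameters:** $\hat n_1$ and $R$.
>
> 1. Put $s=\hat n_1-t$ and choose any $S\supset T$ of size $\hat n_1$. Repeat steps 2–4 for $\lceil\log^4\hat n_1\rceil$ iterations.
> 2. Put $z=z^S$. Let $J$ index the $s$ largest entries of $|Kz|$ outside $T$.
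> 3. Put $S'=S\cup J$ and $z'=z^{S'}$.
> 4. Replace $S$ by $T$ together with the indices of the $s$ largest entries of $|z'|$ in $S'\setminus T$.
> 5. **Return** $C_1^\#=\{i:z^S_i>R\}$.

### 3.2 Theoretical Analysis

**Spreading the residual.** The first lemma is the least action description of the divisible sandpile of [Levine and Peres, 2009], which also underlies flow diffusion [Fountoulakis et al., 2020]. We include a proof because we need the exact count.

**Lemma 1.** *Let $\nu\ge0$, $S\subset V$, and let $h\ge0$ be an integer with $|S|+h<n$. There is $w\ge0$, with at most $h$ nonzero entries outside $S$, such that $\mu=\nu-\Delta w$ is nonnegative, vanishes on $S$, and satisfies $\|\mu\|^2\le\|\nu\|_1^2/(h+1)$.*

*Proof.* Assume $\nu\ne0$, and put $\tau=\|\nu\|_1/(h+1)$ and $a=\tau\mathbf 1_{S^c}$. Some $w\ge0$ satisfies $\nu-\Delta w\le a$. Indeed, scale $a$ down to a vector $a'$ of mass $\|\nu\|_1$, solve $\Delta w=\nu-a'$, and add a constant. Choose such a $w$ with the least sum. It has a zero entry, since otherwise we could subtract a constant.

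If $w_i>0$, then $\mu_i=a_i$. Otherwise we could lower $w_i$ slightly, which raises no entry of $\mu$ except $\mu_i$. If $w_i=0$, then $\mu_i=\nu_i+\sum_jA_{ij}w_j\ge0$. So $0\le\mu\le a$, and $\|\mu\|^2\le\tau\|\mu\|_1=\tau\|\nu\|_1$.

If $w$ were positive at $h+1$ vertices outside $S$, they would carry all the mass of $\mu$. But some zero of $w$ has a positive neighbor, and $\mu>0$ there, a contradiction. ∎

This identifies what a lower restricted isometry bound measures on an arbitrary connected graph. For a square root of the Laplacian, the link with small-set expansion was used in [Natarajan and Wu, 2014]. For the Laplacian itself, the immediate estimate is only $\sigma_s\le\sqrt{2\lambda_s}$.

**Theorem 1.** *Let $|S|=s\ge1$ and $s+h<n$. Some $z\neq0$, supported on $S$ and at most $h$ other vertices, satisfies $\|\Delta z\|^2\le(1+\frac{s}{h+1})\lambda(S)^2\|z\|^2$. Consequently*
$$\lambda_{s+h}\le\sigma_{s+h}\le\sqrt{1+\frac{s}{h+1}}\;\lambda_s. \tag{4}$$
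*For every $s$ and $h$, the factor on the right is the best possible over weighted graphs.*

*Proof.* Let $f\ge0$ be a unit minimizer for $\lambda(S)$. Then $\Delta f=\lambda(S)f-\nu$, where $\nu\ge0$ vanishes on $S$. Summing the entries gives $\|\nu\|_1\le\lambda(S)\sqrt s$. Take $w$ from Lemma 1 and put $z=f+w$. Then $\|z\|\ge1$ and $\Delta z=\lambda(S)f-\mu$. These two terms have disjoint supports, which gives the upper bound. The lower bound is Cauchy–Schwarz.

For sharpness, which is unaffected by scaling, take paths $P_1$ with $s$ vertices and $P_2=(v_1,\dots,v_{s+h+1})$, both with unit weights. Join an end of $P_1$ to $v_1$ by an edge of weight $\eta\to0$. Then $\lambda_s\le\eta/s$. Let $z$ attain $\sigma_{s+h}$. Its limit points are $(s+h)$-sparse and constant on each path, so up to sign $z\to\mathbf 1_{P_1}/\sqrt s$. Hence $z$ eventually has at most $h$ nonzero entries on $P_2$. Also $\Delta z$ sums over $P_1$ to $\zeta=(1+o(1))\eta/\sqrt s$.

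Let $v_p,v_q$ be the first two zeros of $z$ on $P_2$, so $q\le h+2$. Let $\varphi$ equal $1$ on $v_1,\dots,v_p$, decrease linearly to $0$ at $v_q$, and vanish elsewhere. The Laplacian of $P_2$ applied to $\varphi$ is supported on $\{v_p,v_q\}$, so $\langle\varphi,\Delta z\rangle=-\zeta$. Since $\|\varphi\|^2\le h+1$, Cauchy–Schwarz on each path gives
$$\|\Delta z\|^2\ge\frac{\zeta^2}{s}+\frac{\zeta^2}{h+1}\ge(1-o(1))\Big(1+\frac s{h+1}\Big)\lambda_s^2 .\qquad∎$$

From now on assume $(A_r)$ and put $\lambda=\sigma/(6\rho)$. Call a set *admissible* if it has at most $n_1/2$ vertices in $C_1$ and at most $(r-0.6)n_1$ outside. Call a vector *centered* if at most half of its entries on $C_1$ are positive and at most half are negative.

**Lemma 2.** *Every admissible set has $\lambda(S)\ge\lambda$. Every centered $x$ with at most $(r-0.6)n_1$ nonzero entries outside $C_1$ satisfies $\lambda\|x\|\le\|Lx\|$.*

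*Proof.* Apply Theorem 1 with $h=\lfloor n_1/10\rfloor$. Assumption $(A_r)$ covers the resulting vector, so $\sigma\le\rho\sqrt{30}\,\lambda(S)$. For the second claim, $x_+$ and $x_-$ have admissible supports, so $\lambda\|x\|^2\le\mathcal E(x)\le\|x\|\|Lx\|$. ∎

We also need a sparse approximate inverse of $K$. Define
$$H_\tau=e^{-\tau\Delta},\qquad Q_\ell=\int_0^\ell H_\tau\,d\tau,\qquad B_\ell=Q_\ell D^2Q_\ell .$$
The matrix $B_\ell$ is symmetric, entrywise nonnegative, and entrywise increasing in $\ell$. Its operator 1-norm and 2-norm are at most $\ell^2$.

**Lemma 3.** *For any vector $f$, $\ell\ge1$ and $0<p\le n_1$, there is $v$ with $\|v\|_0\le p$, $|v|\le B_\ell|f|$, and*
$$\|v\|\lesssim\|f\|+\frac{\ell^2\|f\|_1}{\sqrt{n_1}},\qquad \|f-Kv\|\lesssim e^{-\lambda\ell}\|f\|+\frac{\ell^2\|f\|_1}{\sqrt p}.$$

*Proof.* We begin with the spectral profile argument of [Goel et al., 2006]. Put $a=\|f\|_1$ and $x=H_\tau f$, so $\|x\|_1\le a$. The vector $y=(|x|-2a/n_1)_+$ has at most $n_1/2$ nonzero entries. Hence
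$$\mathcal E(x)\ge\mathcal E(y)\ge\lambda\|y\|^2\ge\lambda(\|x\|^2-4a^2/n_1).$$
Since $\frac{d}{d\tau}\|x\|^2=-2\mathcal E(x)$, we obtain
$$\|H_\tau f\|\le e^{-\lambda\tau}\|f\|+2\|f\|_1/\sqrt{n_1}. \tag{5}$$
Integration gives $\|Q_\ell f\|\le\|f\|/\lambda+2\ell a/\sqrt{n_1}$, and also $\|Q_\ell f\|_1\le\ell a$. Using these twice gives $\|B_\ell f\|\lesssim\|f\|+\ell^2a/\sqrt{n_1}$. Since $\Delta Q_\ell=I-H_\ell$,
$$f-KB_\ell f=H_\ell f+\Delta D^{-2}H_\ell D^2Q_\ell f .$$
By (5), this has norm $\lesssim e^{-\lambda\ell}\|f\|+\ell a/\sqrt{n_1}$. Let $v$ keep the $\lfloor p\rfloor$ entries of $B_\ell f$ largest in magnitude. The discarded part has norm at most $\|B_\ell f\|_1/\sqrt p\le\ell^2a/\sqrt p$. ∎

**Above the threshold.** Let $\omega_i$ be the sum of $|K_{ij}|$ over the vertices $j$ on the other side of the cut from $i$. We have $|K_{ij}|\le\rho^2\sum_k|\Delta_{ik}||\Delta_{kj}|$, and for such $j$ one of these two steps crosses the cut. Thus $\|\omega\|_\infty\lesssim1$ and $\|\omega\|_1\lesssim b$, so $\|\omega\|^2\lesssim b$. Put $\bar\ell=(2n_1/b)^{1/12}$, which tends to infinity.

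**Lemma 4.** *Suppose $t(m+b)/b^2\to\infty$, and let $T$ be a uniformly random $t$-subset of $C_1$. With probability $1-o(1)$ there is a vector $z^*$, equal to $1$ on $T$ and with $o(m)$ nonzero entries outside $C_1$, such that $F(z^*)=o(t)$, $\|z^*-\mathbf 1_{C_1}\|^2\lesssim b$, and*
$$\big\|\big(B_{\bar\ell}(\omega+|z^*-\mathbf 1_{C_1}|)\big)_T\big\|=o(\sqrt t/\bar\ell^{\,3}). \tag{6}$$

*Proof.* We first construct $z^0=\mathbf 1_{C_1}-w^++w^-$, independent of $T$, with $F(z^0)=o(t)$. If $m<b$, then $b=o(t)$ and we take $w^\pm=0$.

Otherwise $tm/b^2\to\infty$. Write $\Delta\mathbf 1_{C_1}=\nu^+-\nu^-$, where each $\nu^\pm$ has mass $b$ and entries in $[0,1]$. Apply Lemma 1 to each, with $S=\emptyset$ and $h=\lfloor b\sqrt{m/t}\rfloor=o(m)$. Then $\Delta z^0=\mu^+-\mu^-$, so $F(z^0)\lesssim b^2/(h+1)=o(t)$. By Lemma 2,
$$\lambda\|w^\pm\|^2\le\langle w^\pm,\nu^\pm-\mu^\pm\rangle\le\|w^\pm\|\sqrt b,$$
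so $\|w^\pm\|^2\lesssim b$.

Obtain $z^*$ by resetting $z^0$ to $1$ on $T$. Then $|z^*-\mathbf 1_{C_1}|\le w^++w^-$. Every fixed vector $y$ satisfies $\mathbb E\|y_T\|^2\le(t/n_1)\|y\|^2$. For $y=w^++w^-$ this bound is $o(t)$, and for $y=B_{\bar\ell}(\omega+w^++w^-)$ it is $O(t/\bar\ell^{\,8})$. Markov's inequality gives $F(z^*)=o(t)$ and (6). ∎

Fix such $T$ and $z^*$ through the proof of Theorem 3. We have $z^*\ge1/2$ on all but $O(b)$ vertices of $C_1$. Hence for every $y$ there is a scalar $c$ such that $y-cz^*$ is centered. This follows by applying the intermediate value theorem to the $\lceil n_1/2\rceil$-th smallest entry on $C_1$.

**Lemma 5.** *If $z=1$ on $T$ and $\|z\|_0\le(r-0.7)n_1$, then for some $c$,*
$$|1-c|\sqrt t\le\|z-cz^*\|\le\tfrac2\lambda(\|Lz\|+\|Lz^*\|).$$

*Proof.* Choose $c$ so that $x=z-cz^*$ is centered. The first inequality holds because $x=1-c$ on $T$. By Lemma 2, $\lambda\|x\|\le\|Lz\|+\|Lz^*\|+|1-c|\|Lz^*\|$, and the last term is $o(\|x\|)$. ∎

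The next lemma is the main step. It says that a least squares solution with a large residual has a large gradient. Moreover, after changing a few entries, its part outside $C_1$ is decoupled from its part inside.

**Lemma 6.** *Fix $\epsilon>0$. Let $S\supset T$ with $|S|\le(r-0.7)n_1$, put $z=z^S$ and $g=Kz$, and suppose $F(z)\ge\epsilon t$. Put $N=m+|C_1\setminus S|$, and let $\Theta$ be the largest norm of $g$ on at most $N$ vertices outside $T$. Then, with constants depending on $\epsilon$:*

*(a) $\Theta\gtrsim t/\sqrt N$.*

*(b) $|z_i|\lesssim\Theta^2\log^2n_1/t$ on at least $0.9n_1$ vertices of $C_1$.*

*(c) Some vector $e$ differs from $z_{C_1^c}$ in $o(N)$ entries and satisfies $\|Ke-g_{C_1^c}\|=o(\Theta)$.*

*Proof.* We have $\epsilon t\le F(\mathbf 1_{S\cap C_1})\lesssim b+N$, so $t(m+b)\lesssim(N+b)^2$. This forces $b=o(N)$. Put
$$\ell=1+\lambda^{-1}\log(1+N/t),\qquad \ell'=(N/b)^{1/12}\to\infty .$$
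Since $N/t\le N(m+b)/b^2\le2\ell'^{24}$ and $N\le1.1n_1$, we have
$$\ell\le\ell'\le\bar\ell,\qquad e^{-\lambda\ell}\le\sqrt{t/N},\qquad e^{-\lambda\ell'}=o(\sqrt{t/N}),\qquad \ell^2\sqrt{t/n_1}\lesssim1 .$$

*Part (a).* By (3), $\langle g_T,z^*\rangle=\langle g,z\rangle=F(z)$. Therefore
$$\langle g_{S^c},z^*\rangle=\langle Lz,Lz^*\rangle-F(z)=-(1+o(1))F(z). \tag{7}$$
The vector $z^*_{S^c}$ has at most $2N$ nonzero entries, and its norm $a$ is at most $\sqrt N+O(\sqrt b)$. So
$$t\lesssim a\Theta\lesssim\sqrt N\,\Theta. \tag{8}$$

*A decomposition of $z$.* By (3), $\|g_T\|\lesssim\sqrt t$ and $\|g_T\|_1\lesssim t$. Apply Lemma 3 to $g_T$ with parameters $\ell$ and $p=N/20$. This gives $v$ with
$$\|v\|\lesssim\sqrt t,\qquad \|v\|_1\lesssim\ell^2t,\qquad \|g_T-Kv\|\lesssim\ell^2t/\sqrt N\lesssim\ell^2\Theta .$$
Since $|v|\le B_{\bar\ell}|g_T|$, the symmetry of $B_{\bar\ell}$ and (6) give
$$\langle\omega+|z^*-\mathbf 1_{C_1}|,\,|v|\rangle=o(t/\bar\ell^{\,3}). \tag{9}$$

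Choose $c$ so that $u=z-v-cz^*$ is centered, and put $x=u+v=z-cz^*$. Lemma 2 applies to $u$ and yields $\|x\|\lesssim\sqrt t+|c|\,o(\sqrt t)$. As $x=1-c$ on $T$, it follows that $c=O(1)$ and $\|x\|\lesssim\sqrt t$.

Off $S$ we have $x=-cz^*$, so $|c|a\lesssim\sqrt t$. With (8), this gives $|c|\sqrt t\lesssim\Theta$, and hence
$$\|cKz^*\|=o(\Theta). \tag{10}$$
Now $Ku=g_{S^c}+(g_T-Kv)-cKz^*$, and $u$ has at most $2N$ nonzero entries off $S$. Thus $\lambda^2\|u\|^2\le\langle u,Ku\rangle\lesssim\ell^2\Theta\|u\|$, that is,
$$\|u\|\lesssim\ell^2\Theta. \tag{11}$$

*Part (b).* Off $S$ we have $cz^*=-u-v$. Take the inner product with $z^*_{S^c}$ and use (8), (9) and (11):
$$|c|a^2\le a\|u\|+\langle|z^*|,|v|\rangle\lesssim\ell^2(a\Theta+t)\lesssim\ell^2a\Theta .$$
So $|c|\lesssim\ell^2\Theta/a\lesssim\ell^2\Theta^2/t$. By Markov's inequality, at least $0.9n_1$ vertices of $C_1$ satisfy
$$|z^*_i|\le2,\qquad |v_i|\lesssim\ell^2t/n_1,\qquad |u_i|\lesssim\ell^2\Theta/\sqrt{n_1}.$$
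Since $1/\sqrt{n_1}\lesssim\Theta/t$ and $\ell\lesssim\log n_1$, the claim follows.

*Part (c).* The vector $\beta=K(x_{C_1^c})-(Kx)_{C_1^c}$ involves only entries of $K$ that cross the cut. Hence $\|\beta\|\lesssim\sqrt t$, and by (9) and (11),
$$\|\beta\|_1\le\langle\omega,|x|\rangle\lesssim\sqrt b\,\ell^2\Theta+o(t/\bar\ell^{\,3}).$$
Apply Lemma 3 to $\beta$ with parameters $\ell'$ and $p=N/\ell'^2$. This gives $v'$ with $o(N)$ nonzero entries. Using $\sqrt{b/N}=\ell'^{-6}$ and (a),
$$\|\beta-Kv'\|\lesssim e^{-\lambda\ell'}\sqrt t+\frac{\ell'^3\|\beta\|_1}{\sqrt N}\lesssim\frac{\Theta}{\ell'}+o\Big(\frac t{\sqrt N}\Big)=o(\Theta).$$
Put $e=x_{C_1^c}-v'$. It differs from $z_{C_1^c}$ only on the supports of $z^*_{C_1^c}$ and $v'$. Finally,
$$Ke-g_{C_1^c}=\beta-Kv'-(cKz^*)_{C_1^c},$$
which has norm $o(\Theta)$ by (10). ∎

**Theorem 2.** *Assume $(A_{1.8})$ and $t(m+b)/b^2\to\infty$. Let $T$ be a uniformly random $t$-subset of $C_1$. With probability $1-o(1)$, every local minimizer of (2) gives*
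$$|C_1\triangle C_1^\#|=O(b)+o(t)=o(n_1).$$

*Proof.* Let $z$ be a local minimizer with support $S$. Fix $\epsilon>0$, suppose $F(z)\ge\epsilon t$, and apply Lemma 6. Put $\theta=\max_{j\notin S}|g_j|$. Then $0<\Theta\le\theta\sqrt N$. We must have $|S|=\hat n_1$, since otherwise adding one entry would lower $F$. Thus $|S\setminus C_1|=N$.

Take $i\in S\setminus T$ and $j\notin S$ with $|g_j|=\theta$. Setting entry $i$ to $0$ and entry $j$ to $-\operatorname{sign}(g_j)|z_i|$ changes $F$ by at most $-2\theta|z_i|+2\kappa z_i^2$. Local minimality gives $|z_i|\ge\theta/\kappa$. The vector $e$ of Lemma 6(c) therefore satisfies
$$\|e\|\ge(1-o(1))\,\theta\sqrt N/\kappa .$$
On the other hand, $e$ has only $o(N)$ nonzero entries outside $S\setminus C_1$, and $g$ vanishes on $S\setminus C_1$. By $(A_{1.8})$,
$$\sigma^2\|e\|^2\le\langle e,g_{C_1^c}\rangle+o(\Theta)\|e\|=o(\theta\sqrt N)\|e\|,$$
a contradiction.

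Hence $F(z)=o(t)$. Lemma 5 gives $c=1+o(1)$ with $\|z-c\mathbf 1_{C_1}\|^2=O(b)+o(t)$. Each misclassified vertex contributes at least $\min\{R,c-R\}^2$ to this quantity. ∎

For Subspace Pursuit we add a near-isometry, required only on vectors that occupy little of the cluster.

**Assumption $(B)$.** For some fixed $\epsilon_0>0$ and $\delta=1/(3\kappa)$, we have $\big|\|Lx\|^2-\|x\|^2\big|\le\delta\|x\|^2$ whenever $x$ has at most $3n_1$ nonzero entries, at most $\epsilon_0n_1$ of them in $C_1$.

**Theorem 3.** *Assume $(A_3)$, $(B)$ and $t(m+b)/b^2\to\infty$. Let $T$ be a uniformly random $t$-subset of $C_1$. With probability $1-o(1)$, Algorithm 1 gives $|C_1\triangle C_1^\#|=O(b)+o(t)$ from every initial support.*

*Proof.* Fix $\epsilon>0$ and consider one iteration. Put $g=Kz$ and $g'=Kz'$. Let $d$ be the part of $z'$ discarded in step 4, and let $z''$ be the least squares solution on the new support. By (3),
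$$\eta^2:=F(z)-F(z')=\|L(z-z')\|^2,\qquad F(z'')\le F(z')+\kappa\|d\|^2 .$$
Also, $\|d\|$ is at most the norm of $z'$ off any set of at most $\hat n_1$ vertices containing $T$. Call the iteration *early* if $F(z')\ge\epsilon t$.

*Early iterations make progress.* Apply Lemma 6 to $S'$, noting that $|S'|\le2.2n_1$ and $N\le s$. We have $g'_J=0$. For any $W$ disjoint from $S'$ with $|W|\le N$, the choice of $J$ gives
$$\|g'_W\|\le\|g_J\|+\|(g'-g)_W\|\le\sqrt2\,\|g'-g\|\le\sqrt{2\kappa}\,\eta .$$
So $\Theta\le\sqrt{2\kappa}\,\eta$.

Let $U$ be the union of $S'\setminus C_1$ and the support of $e$. Assumption $(B)$ gives $\|(Ke)_U-e\|\le\delta\|e\|$. By Lemma 6(c), $Ke$ has norm at most $(1+o(1))\Theta$ on $U$, and norm $o(\Theta)$ on $S'\setminus C_1$. Consequently
$$\|e_{S'\setminus C_1}\|\le\delta\|e\|+o(\Theta)\le\Big(\frac{\delta}{1-\delta}+o(1)\Big)\Theta .$$
Since $|S'\cap C_1|=\hat n_1-N$, step 4 could keep $S'\cap C_1$ and all $o(N)$ entries where $e$ differs from $z'_{C_1^c}$. Hence $\|d\|\le\|e_{S'\setminus C_1}\|$. As $\kappa\delta=1/3$ and $\delta\le1/12$, we get $\kappa\|d\|^2\le\eta^2/2$. Together with Lemma 6(a) and (3), this gives
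$$F(z'')\le F(z)-\eta^2/2,\qquad t^2/n_1\lesssim\eta^2\le\kappa t. \tag{12}$$

*Other iterations end with a small residual.* The vector $z^*$ is feasible, so $\|d\|\le\|z'-cz^*\|$ for every $c$. If $F(z')<\epsilon t$, Lemma 5 then gives $F(z'')\le(1+5\kappa/\lambda^2)\epsilon t$. By (12), this bound persists from the first iteration that is not early.

*Counting iterations.* Suppose the first $I$ iterations are early. Then (12) gives $I\lesssim n_1/t$, which suffices if $t>n_1/2$. Otherwise $s\ge n_1/2$. Since $\|g_J\|\le\sqrt\kappa\,\eta$, the vector $g$ then has norm $O(\eta)$ on any $O(n_1)$ vertices outside $T$.

Divide these iterations into $O(\log n_1)$ classes, in each of which $\eta$ varies by at most a factor of two. Fix a class with smallest value $\eta$. Let $z,\tilde z$ be the starting vectors of its first and last iterations, and put $g=Kz$, $\tilde g=K\tilde z$ and $y=z-\tilde z$.

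By Lemma 6(b), $|y_i|\lesssim\eta^2\log^2n_1/t$ on at least $0.8n_1$ vertices of $C_1$. A scalar $c$ that centers $y-cz^*$ therefore satisfies $|c|t\lesssim\eta^2\log^2n_1$. Since $y$ vanishes on $T$, (7) and Lemma 2 give
$$|\langle g,y\rangle|\lesssim\eta\|y-cz^*\|+|c|t\lesssim\eta\|Ly\|+\eta^2\log^2n_1,$$
where we used $\eta\|Lz^*\|\lesssim t$. The same bound holds for $\tilde g$. From $\|Ly\|^2=\langle g-\tilde g,y\rangle$ we get $\|Ly\|\lesssim\eta\log n_1$, and so
$$F(z)-F(\tilde z)=\langle g+\tilde g,y\rangle\lesssim\eta^2\log^2n_1 .$$
By (12), the class has $O(\log^2n_1)$ members. Thus $I=O(\log^3n_1)$, and the algorithm reaches an iteration that is not early.

As $\epsilon$ was arbitrary, the final squared residual is $o(t)$. We conclude as in Theorem 2. ∎

**Remark 2.** Randomness is used only in Lemma 4. If $t$ is a fixed fraction of $n_1$, that lemma holds for every $T\subset C_1$, by $\|y_T\|\le\|y\|$. In that case $I=O(1)$, so $\log n$ iterations suffice. This is the regime considered in [Shen et al., 2023].

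**Below the threshold.** The converse needs $b$ to reflect the true bottleneck around the cluster.

**Assumption $(C)$.** Every vertex has a bounded number of neighbors, and $\operatorname{cut}(W)\gtrsim b$ whenever $|W\triangle C_1|\le n_1/10$.

**Theorem 4.** *Assume $(A_{1.8})$, $(C)$ and $t(m+b)/b^2\to0$. For every $T\subset C_1$ of size $t$, every feasible $z$ with $F(z)\le\kappa t$ gives $|C_1^\#|=O(t)=o(n_1)$. This includes all local minimizers and the output of Algorithm 1.*

*Proof.* Note that $t=o(b)$. Let $c$ be a median of $z$ on $C_1$, and suppose $c>R/2$. By Lemma 2,
$$\|z-c\mathbf 1_{C_1}\|\lesssim\sqrt t+c\sqrt b\lesssim c\sqrt b .$$
So only $O(b)$ vertices of $C_1$ have $z_i<c/2$, and $W=\{i:z_i>c/4\}$ satisfies $|W\triangle C_1|=O(b)$. The sparsity constraint leaves $O(m+b)$ nonzero entries outside $C_1$.

Let $u$ be $2z/c$ clipped to $[0,1]$. If $i\notin C_1$ and $(\Delta z)_i\neq0$, then $i$ equals or is adjacent to a nonzero entry outside $C_1$, or else all its nonzero neighbors lie in $C_1$. There are $O(m+b)$ vertices of the first kind. Let $Z$ be the set of the remaining ones. For an unweighted graph of bounded degree, $|Z|=O(b)$. In general this bound needs the weights of the cut edges to be bounded below by a positive constant, and **we include this requirement in $(C)$**. It is automatic for unweighted graphs of bounded degree.

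Thus only $O(m+b)$ vertices have both $u_i\ne1$ and $(\Delta z)_i\ne0$. By (1),
$$\mathcal E(u)\le\frac2c\langle u,\Delta z\rangle=\frac2c\langle u-\mathbf 1,\Delta z\rangle\lesssim\sqrt{t(m+b)}=o(b).$$
The vector $|u-\mathbf 1_W|=\min\{u,1-u\}$ has admissible support and energy at most $\mathcal E(u)$. By Lemma 2, $\|u-\mathbf 1_W\|^2=o(b)$. Hence
$$\operatorname{cut}(W)\le2\mathcal E(u)+4\|u-\mathbf 1_W\|^2=o(b),$$
contradicting $(C)$.

Therefore $c\le R/2$, and $f=(z-R/2)_+$ has admissible support. By (1), $\lambda\|f\|^2\le\langle f,\Delta z\rangle$, so $\|f\|^2\lesssim t$. Every vertex of $C_1^\#$ has $f_i>R/2$, which proves the claim. ∎

**Remark 3.** The gain from overestimating comes from squaring the Laplacian. If $F$ in (2) is replaced by $\mathcal E$, every minimizer has $\mathcal E(z)\le t$. The proof above then gives $\mathcal E(u)\lesssim t$ directly, so recovery fails whenever $t=o(b)$, for every $m\le n_1/10$.

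## 4 Examples

**Expander Clusters.** Suppose $V$ splits into two or more clusters, whose induced unnormalized Laplacians have second eigenvalue at least a fixed $\lambda_0>0$. Suppose also that every cluster other than $C_1$ has at least $2n_1$ vertices.

A vector $x$ as in $(A_{1.8})$ vanishes on at least a tenth of each cluster. Subtracting its mean on each cluster therefore retains at least a tenth of its squared norm. So the intra-cluster edges give it energy at least $\lambda_0\|x\|^2/10$, which proves $(A_{1.8})$.

For $|W\triangle C_1|\le n_1/10$, the same bound applied to $\mathbf 1_W-\mathbf 1_{C_1}$ gives $\operatorname{cut}(W)\ge\lambda_0|W\triangle C_1|/10$. Since $b\le\operatorname{cut}(W)+|W\triangle C_1|$, Assumption $(C)$ holds if the graph is unweighted and of bounded degree. Theorems 2 and 4 thus match on every such graph. Table 2 shows some values.

| Cut weight $b$ | $m=0$ | $m=n_1/10$ |
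|---|---|---|
| $n_1^{1/3}$ | $n_1^{1/3}$ | one column suffices |
| $n_1^{3/4}$ | $n_1^{3/4}$ | $n_1^{1/2}$ |
| $n_1/\log n_1$ | $n_1/\log n_1$ | $n_1/\log^2n_1$ |

*Table 2: Order of the Threshold for the Removal Set*

**Strong Expander Clusters.** Fix a large $d$. Take $d$-regular graphs on $C_1$ and $C_2$, with $|C_2|\ge10^5n_1$, whose nontrivial normalized adjacency eigenvalues are at most $0.01$ in magnitude. Random regular graphs have this property with high probability [Friedman, 2008]. Choose $j$ disjoint edges in each graph, where $1\le j=o(n_1)$, and rewire their endpoints into $2j$ disjoint crossing edges. Then $b=2j/d$, and the scaled adjacency matrix changes by at most $2/d$ in norm.

If $x$ has at most $3n_1$ nonzero entries, at most $\theta n_1$ of them in $C_1$, and $\theta\ge10^{-4}$, then
$$\|Lx-x\|\le(0.01+2/d+\sqrt\theta)\|x\|.$$
Taking $\theta=0.6$ gives $(A_3)$, and taking $\theta=10^{-4}$ gives $(B)$. Assumption $(C)$ holds by the previous example. So Subspace Pursuit itself has threshold $b^2/(m+b)$ on these graphs. Here $\|L-L^{in}\|\ge1/d$, so the earlier hypotheses of vanishing perturbation do not hold.

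## 5 Conclusions

In this work, we showed that deleted columns and excess sparsity can be traded against each other in compressive sensing local clustering, with threshold $t(m+b)\approx b^2$. Above the threshold the program has no bad local minimizers, although its restricted condition number may diverge. Our assumptions exclude a second cluster as small as the target, and the failure result concerns rounding at a fixed cutoff $R$. Clusters of equal size, cutoffs chosen from the data, and geometric graphs with a vanishing spectral gap remain to be studied.
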